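# A Primal Proof of Coordinate Recovery in the Barycentric Coding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Werenski et al. (2022), which says that a measure is the Wasserstein-2 barycenter of given reference measures with weights $\lambda$ exactly when $\lambda$ is a zero of an explicit quadratic form. Earlier arguments for the hard direction pass through dual potentials, and the one invoked by Werenski et al. also uses Caffarelli's regularity theory. Ours uses neither. It combines the *bias–variance identity* with an elementary estimate: *redistributing a fraction $t$ of a measure within its convex support costs $o(t)$* in squared Wasserstein distance. No boundedness or continuity of the densities is needed.

## 1. Introduction

Wasserstein barycenters let one describe an image or a histogram by a few coordinates relative to a dictionary of probability measures (Bonneel et al., 2016; Schmitz et al., 2018). Using such a description requires a way to recognize barycenters and read off their coordinates.

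Write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P_{2,ac}$ for those that have a density. For $\mu,\nu\in\mathcal P_2$, set
$$W_2^2(\mu,\nu)\triangleq\min_{X\sim\mu,\;Y\sim\nu}\mathbb E\|X-Y\|^2 .$$
Fix *reference measures* $\mu_1,\dots,\mu_p\in\mathcal P_{2,ac}$, and let $\Delta^p$ be the set of probability vectors in $\mathbb R^p$. The *barycenter* with coordinates $\lambda\in\Delta^p$ is
$$\nu_\lambda\triangleq\operatorname*{arg\,min}_{\nu\in\mathcal P_{2,ac}}G_\lambda(\nu),\qquad G_\lambda(\nu)\triangleq\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i),$$
where we omit the customary factor $\frac12$.

The *barycentric coding model* (BCM) is the family $\operatorname{Bary}(\{\mu_i\}_{i=1}^p)\triangleq\{\nu_\lambda:\lambda\in\Delta^p\}$. Its *analysis problem* asks for the coordinates of a given $\mu_0\in\mathcal P_{2,ac}$. Let $T_i$ be the optimal map from $\mu_0$ to $\mu_i$, and put
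$$A_{ij}\triangleq\int\langle T_i(x)-x,\;T_j(x)-x\rangle\,d\mu_0(x). \tag{1}$$
Theorem 1 of Werenski et al. (2022) states that, under regularity assumptions, $\mu_0$ lies in the model if and only if $\lambda^TA\lambda$ vanishes somewhere on $\Delta^p$, and that every such zero is a coordinate vector of $\mu_0$. The difficulty is that $\lambda^TA\lambda=0$ is only a stationarity condition, whereas a barycenter is a global minimizer.

**Main Contributions:**

1. We prove this theorem directly with couplings. The argument involves no potentials, no duality, no regularity of transport maps and no differential calculus on Wasserstein space. It takes from transport theory only the basic facts about $W_2$ and $T_i$ that the statement already presupposes (Supplementary Material Section S1).

2. The same argument removes the assumptions on the densities. It suffices that the support of $\mu_0$ be convex and carry the reference measures.

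The finite-sample results of Werenski et al. are not revisited here.

### 1.1 Related Work

Werenski et al. (2022) use the differentiability of $W_2^2$ (Ambrosio et al., 2005) to read $\lambda^TA\lambda=0$ as saying that $\mu_0$ is a *Karcher mean*, that is, a stationary point of $G_\lambda$. They then quote an optimality criterion for Karcher means (Zemel & Panaretos, 2019; Panaretos & Zemel, 2020, Theorem 3.1.15). Its proof uses Caffarelli's theory to make $\sum_i\lambda_iT_i=\mathrm{Id}$ hold at every point, and concludes by the duality argument of Agueh & Carlier (2011).

The underlying dual method goes back to work on the $n$-coupling problem (Knott & Smith, 1994; Rüschendorf & Uckelmann, 2002). The leanest version we know avoids Caffarelli's theory but still has four steps:

- obtain convex potentials with $T_i=\nabla\varphi_i$;
- pass from an almost-everywhere identity between gradients to the constancy of $\sum_i\lambda_i\varphi_i-\frac12\|\cdot\|^2$ on the domain;
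- deal with the integrability of the potentials and with competitors that charge the boundary or the exterior of the domain;
- integrate the Fenchel–Young inequality.

Recent analogues for entropic barycenters (Mallery et al., 2025) and sliced barycenters (Díaz Martín & Murphy, 2026) also work with potentials. Here one explicit coupling, built in Proposition 2, takes the place of the potentials.

Our ingredients have antecedents. Proposition 1 is the computation behind the multimarginal formulation of barycenters (Agueh & Carlier, 2011; Álvarez-Esteban et al., 2016, Section 2). The easy direction of the theorem is essentially Proposition 3.3 of the latter paper, and our uniqueness step is the standard strict convexity argument. Wolansky (2014) studies the transport cost of small additive perturbations of a measure and its dependence on the connectedness of the support. Proposition 2 is an estimate of that kind, proved by the familiar "book-shifting" device (see Gangbo & McCann, 1996). What we have not found in the literature is the use of this estimate to pass from stationarity to global optimality.

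## 2. The Analysis Problem Without Duality

Werenski et al. assume the following about $\mu_0,\dots,\mu_p\in\mathcal P_{2,ac}$ and their densities $g_0,\dots,g_p$.

**A1:** All $p+1$ measures have the same support set $\Omega$, which is either $\mathbb R^d$ or bounded, open and convex.

**A2:** Every $g_i$ is bounded above, and $g_i>0$ on $\Omega$ for $i\ge1$.

**A3:** Every $g_i$ is locally Hölder when $\Omega=\mathbb R^d$, and has a positive lower bound on $\Omega$ when $\Omega$ is bounded.

These imply the following condition, with $K=\overline\Omega$. It is the only one we use.

**S:** The closed support $K$ of $\mu_0$ is convex, and $\mu_i(K)=1$ for $i=1,\dots,p$.

### 2.1 Barycenters Through Joint Couplings

Fix $\lambda\in\Delta^p$. Let $\Gamma$ be the set of laws of tuples $Y=(Y_1,\dots,Y_p)$ with $Y_i\sim\mu_i$. For $Y\sim\gamma\in\Gamma$, define
$$\bar Y\triangleq\sum_{i=1}^p\lambda_iY_i,\qquad \bar\gamma\triangleq\operatorname{Law}(\bar Y),\qquad V(\gamma)\triangleq\sum_{i=1}^p\lambda_i\,\mathbb E\|Y_i-\bar Y\|^2 .$$
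The set $\Gamma$ is closed under mixtures, and both $\bar\gamma$ and $V(\gamma)$ depend *linearly* on $\gamma$. Let $\gamma_0\in\Gamma$ be the law of $(T_1(X),\dots,T_p(X))$ for $X\sim\mu_0$. Expanding the square and using (1) gives
$$\mathbb E\Big\|X-\sum_{i=1}^p\lambda_iT_i(X)\Big\|^2=\lambda^TA\lambda. \tag{2}$$

**Proposition 1.** *For every $\nu\in\mathcal P_2$,*
$$G_\lambda(\nu)=\min_{\gamma\in\Gamma}\big\{V(\gamma)+W_2^2(\nu,\bar\gamma)\big\}. \tag{3}$$
*Moreover,*
$$G_\lambda(\mu_0)=V(\gamma_0)+\lambda^TA\lambda. \tag{4}$$

Both formulas come from the bias–variance identity; see Supplementary Material Section S2.1.

### 2.2 The Transport Cost of a Small Mixture

**Proposition 2.** *Let $\mu\in\mathcal P_2$ have convex support $K$, and let $\rho\in\mathcal P_2$ satisfy $\rho(K)=1$. Then*
$$W_2^2\big(\mu,\,(1-t)\mu+t\rho\big)=o(t)\qquad\text{as }t\downarrow0 .$$

The idea, carried out in Section S2.2, is a relay. Moving mass $t$ over a distance $L$ costs $tL^2$. If $\mu$ has mass all along the way, we can instead move $n$ parcels of mass $t$ over a distance $L/n$, each taking the place of the next. The net effect is the same, and the cost is only $tL^2/n$.

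### 2.3 Recovery of the Coordinates

**Theorem 1.** *Let $\mu_0,\dots,\mu_p\in\mathcal P_{2,ac}$ satisfy **S**, as they do under **A1**–**A3**. Then for every $\lambda\in\Delta^p$,*
$$\mu_0=\nu_\lambda\quad\Longleftrightarrow\quad\lambda^TA\lambda=0 .$$
*Hence $\mu_0\in\operatorname{Bary}(\{\mu_i\}_{i=1}^p)$ exactly when $\min_{\lambda\in\Delta^p}\lambda^TA\lambda=0$, and in that case $\mu_0=\nu_{\lambda_*}$ for every minimizer $\lambda_*$.*

Section S2.3 contains the proof. Its main step compares two orders of magnitude. If $\lambda^TA\lambda=0$, then $\bar\gamma_0=\mu_0$, and $\gamma_0$ attains the minimum in (3) for $\nu=\mu_0$. Suppose some $\gamma$ had $V(\gamma)<V(\gamma_0)$. Mixing a fraction $t$ of $\gamma$ into $\gamma_0$ would lower the first term of (3) by a multiple of $t$ and raise the second by only $o(t)$, which is impossible. So $\gamma_0$ minimizes $V$, and therefore $\mu_0$ minimizes $G_\lambda$.

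The argument also shows why the support matters. Suppose $K$ consists of two pieces $K_1,K_2$ at distance $\delta>0$. Then the cost in Proposition 2 is at least $t\delta^2|\rho(K_1)-\mu(K_1)|$, and the comparison breaks down. Karcher means with disconnected support can indeed fail to be barycenters (Álvarez-Esteban et al., 2016, Example 3.1; Backhoff-Veraguas et al., 2022, Example 2.2).

## 3. Conclusion

Coordinate recovery in the BCM follows from one algebraic identity and one explicit coupling. Of the assumptions **A1**–**A3**, only the geometry of the common support plays a role.

**Future Work and Open Questions:** Condition **S**, like **A1**, constrains $\mu_0$. Zemel & Panaretos (2019) conjecture that regularity of the reference measures alone forces every Karcher mean to be the barycenter, and our argument does not settle this. It would also be useful to quantify Proposition 2 so as to bound $G_\lambda(\mu_0)-\min G_\lambda$ when $\lambda^TA\lambda$ is small but positive.

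## References

Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43(2):904–924, 2011.

Álvarez-Esteban, P. C., del Barrio, E., Cuesta-Albertos, J. A., and Matrán, C. A fixed-point approach to barycenters in Wasserstein space. *J. Math. Anal. Appl.*, 441(2):744–762, 2016.

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

Backhoff-Veraguas, J., Fontbona, J., Rios, G., and Tobar, F. Stochastic gradient descent for barycenters in Wasserstein space. arXiv:2201.04232, 2022.

Bonneel, N., Peyré, G., and Cuturi, M. Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.*, 35(4):71, 2016.

Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44(4):375–417, 1991.

Díaz Martín, R. and Murphy, J. M. Sliced Wasserstein barycenters: the analysis approach within the barycentric coding model in the Wasserstein space. arXiv:2610.08734, 2026.

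Gangbo, W. and McCann, R. J. The geometry of optimal transportation. *Acta Math.*, 177:113–161, 1996.

Knott, M. and Smith, C. S. On a generalization of cyclic monotonicity and distances among random vectors. *Linear Algebra Appl.*, 199:363–371, 1994.

Mallery, B., Murphy, J. M., and Aeron, S. Synthesis and analysis of data as probability measures with entropy-regularized optimal transport. In *AISTATS*, 2025. arXiv:2501.07446.

Panaretos, V. M. and Zemel, Y. *An Invitation to Statistics in Wasserstein Space*. Springer, 2020.

Rüschendorf, L. and Uckelmann, L. On the $n$-coupling problem. *J. Multivariate Anal.*, 81(2):242–258, 2002.

Schmitz, M. A., Heitz, M., Bonneel, N., Ngolè, F., Coeurjolly, D., Cuturi, M., Peyré, G., and Starck, J.-L. Wasserstein dictionary learning: optimal transport-based unsupervised nonlinear dictionary learning. *SIAM J. Imaging Sci.*, 11(1):643–678, 2018.

Villani, C. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

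Werenski, M., Jiang, R., Tasissa, A., Aeron, S., and Murphy, J. M. Measure estimation in the barycentric coding model. In *ICML*, 2022. arXiv:2201.12195.

Wolansky, G. From optimal transportation to optimal teleportation. arXiv:1402.3990, 2014.

Zemel, Y. and Panaretos, V. M. Fréchet means and Procrustes analysis in Wasserstein space. *Bernoulli*, 25(2):932–976, 2019.

---

# Supplementary Material

## S1. Standard Facts Used

We rely on two textbook facts (Villani, 2003, Theorems 1.3, 7.3 and 2.12).

**F1.** The minimum defining $W_2$ is attained, and $W_2$ is a metric on $\mathcal P_2$.

**F2** (Brenier, 1991). If $\mu\in\mathcal P_{2,ac}$ and $\nu\in\mathcal P_2$, then their optimal coupling is unique and equals $(\mathrm{Id},T)\#\mu$ for a measurable map $T$.

Fact F2 defines the maps $T_i$ and shows that our $W_2$ agrees with the map-based definition of Werenski et al. Apart from this, we use it only to reprove the uniqueness of the barycenter, which the notation $\nu_\lambda$ already assumes.

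## S2. Proofs of the Results

### S2.1 Proof of Proposition 1

Let $Z\sim\nu$ and $Y\sim\gamma\in\Gamma$ be defined on a common probability space. Since $\sum_i\lambda_i(Y_i-\bar Y)=0$, expanding the squares gives
$$\sum_{i=1}^p\lambda_i\,\mathbb E\|Z-Y_i\|^2=V(\gamma)+\mathbb E\|Z-\bar Y\|^2. \tag{5}$$

Given $Y\sim\gamma$, draw $Z$ conditionally on $\bar Y$ so that $(\bar Y,Z)$ is an optimal coupling of $\bar\gamma$ and $\nu$. The left side of (5) is at least $G_\lambda(\nu)$, so $G_\lambda(\nu)\le V(\gamma)+W_2^2(\nu,\bar\gamma)$.

Conversely, given $Z\sim\nu$, draw each $Y_i$ conditionally on $Z$ so that $(Z,Y_i)$ is an optimal coupling of $\nu$ and $\mu_i$. Let $\gamma$ be the law of $Y$. The left side of (5) now equals $G_\lambda(\nu)$, and the right side is at least $V(\gamma)+W_2^2(\nu,\bar\gamma)$. This proves (3).

For $Z\sim\mu_0$ and $Y_i=T_i(Z)$, identities (5) and (2) give (4). ∎

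### S2.2 Proof of Proposition 2

Call a probability measure *dominated* if it is at most $C\mu$ for some finite $C$. Every $\eta\in\mathcal P_2$ with $\eta(K)=1$ is a $W_2$-limit of dominated measures. Indeed, let $x_1,x_2,\dots$ be dense in $K$. Rounding to the nearest of $x_1,\dots,x_N$ turns $\eta$ into a finitely supported measure, at a cost that tends to $0$ by dominated convergence. Then replace each $\delta_{x_j}$ by $\mu$ conditioned on the ball $B(x_j,\varepsilon)$, which has positive $\mu$-mass because $x_j\in K$. This moves mass by at most $\varepsilon$ and yields a dominated measure.

Take any coupling $X\sim\mu$, $Z\sim\rho$, set $L=2+(\mathbb E\|X-Z\|^2)^{1/2}$, and fix $n\ge1$. By convexity, $X+\frac kn(Z-X)\in K$ almost surely for $0<k<n$, so we may choose a dominated $\rho_k$ within $W_2$-distance $1/n$ of its law. Put $\rho_0=\mu$ and $\rho_n=\rho$. The triangle inequality gives
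$$W_2(\rho_{k-1},\rho_k)\le L/n,\qquad k=1,\dots,n .$$

Since $\rho_0,\dots,\rho_{n-1}$ are dominated, $\sigma\triangleq\mu-t(\rho_0+\dots+\rho_{n-1})$ is a nonnegative measure for all small $t>0$. We have
$$\mu=\sigma+t\sum_{k=1}^n\rho_{k-1},\qquad (1-t)\mu+t\rho=\sigma+t\sum_{k=1}^n\rho_k .$$
Leave $\sigma$ in place and transport each $t\rho_{k-1}$ optimally to $t\rho_k$. This shows that, for all small $t$,
$$W_2^2\big(\mu,(1-t)\mu+t\rho\big)\le t\,n\,(L/n)^2=tL^2/n .$$
As $n$ is arbitrary and $L$ does not depend on $n$, the left side is $o(t)$. ∎

### S2.3 Proof of Theorem 1

*Necessity.* Suppose $\mu_0$ minimizes $G_\lambda$ over $\mathcal P_{2,ac}$. Let $\nu$ be the convolution of $\bar\gamma_0$ with the uniform law on $B(0,\varepsilon)$. Then $\nu\in\mathcal P_{2,ac}$ and $W_2(\nu,\bar\gamma_0)\le\varepsilon$. By (4) and (3),
$$V(\gamma_0)+\lambda^TA\lambda=G_\lambda(\mu_0)\le G_\lambda(\nu)\le V(\gamma_0)+\varepsilon^2 .$$
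Since $\varepsilon$ is arbitrary and $\lambda^TA\lambda\ge0$ by (2), we get $\lambda^TA\lambda=0$.

*Sufficiency.* Suppose $\lambda^TA\lambda=0$. Then $\bar\gamma_0=\mu_0$ by (2), and $G_\lambda(\mu_0)=V(\gamma_0)$ by (4). Let $\gamma\in\Gamma$ and $0<t<1$. Testing (3) at $\nu=\mu_0$ with the mixture $(1-t)\gamma_0+t\gamma\in\Gamma$ gives
$$V(\gamma_0)\le(1-t)V(\gamma_0)+tV(\gamma)+W_2^2\big(\mu_0,(1-t)\mu_0+t\bar\gamma\big).$$
By **S**, $\bar Y$ is almost surely a convex combination of points of $K$, so $\bar\gamma(K)=1$. The last term is therefore $o(t)$ by Proposition 2. Subtracting $V(\gamma_0)$, dividing by $t$ and letting $t\downarrow0$ yields $V(\gamma_0)\le V(\gamma)$. Hence, by (3), every $\nu\in\mathcal P_2$ satisfies
$$G_\lambda(\nu)\ge\inf_{\gamma\in\Gamma}V(\gamma)=V(\gamma_0)=G_\lambda(\mu_0).$$

*Uniqueness.* Suppose $\nu\in\mathcal P_2$ also attains this minimum. Let $\pi_i$ and $\pi_i'$ be the optimal couplings of $\mu_i$ with $\mu_0$ and with $\nu$. Then $\frac12(\pi_i+\pi_i')$ couples $\mu_i$ with $\frac12(\mu_0+\nu)$, and the $\lambda$-weighted cost of these couplings is $\min G_\lambda$. So $\frac12(\pi_i+\pi_i')$ is optimal for any $i$ with $\lambda_i>0$. By F2 it is concentrated on the graph of a map $R$, and hence so are $\pi_i$ and $\pi_i'$. Thus $\nu=R\#\mu_i=\mu_0$, which proves $\mu_0=\nu_\lambda$.

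The last sentence of the theorem follows because the nonnegative continuous function $\lambda\mapsto\lambda^TA\lambda$ attains its minimum on the compact set $\Delta^p$. ∎
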